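\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setenumerate[1]{label=\arabic*.}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\one}{\mathbf{1}}

\title[$4D$-VAR with nonlinear pointwise observations]{The Limits of Second Order Optimality Conditions for $4D$-VAR Problems with Nonlinear Pointwise Observations}
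\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study four-dimensional variational data assimilation ($4D$-VAR) for semilinear parabolic equations in dimension $d=2,3$, with initial state in $L^\beta$, $d<\beta<\infty$. The state is observed at finitely many stations through a scalar operator $H$ with $H'$ and $sH''(s)$ bounded, and the diffusion coefficient is continuous at the stations. For $H=\mathrm{id}$ and $d=2$, Castro, De los Reyes and Neitzel proved that a stationary point with coercive Hessian is a strict local minimizer. We show that this extends to affine $H$ and to no other. For every nonaffine $H$ and every bounded forcing term, it fails for some $L^2$ background and continuous observations.

We then identify the missing condition, assuming that the state and the data at the stations have limits as $t\downarrow0$ and, for necessity, that the control constraint is inactive. If $d=2$ and the inverse background covariance is a compact perturbation of $\alpha\,\mathrm{Id}$, quadratic growth holds exactly when the Hessian is coercive and $\alpha$ exceeds a nonlocal constant formed from the Weierstrass excess of the misfit. If $d=3$, the excess must be nonnegative. Under a strict Legendre condition and linear growth of $|H|$, this nonstrict inequality and coercivity are also sufficient, provided the limits are attained at the rate $o(1/\log(1/t))$. The rate $O(1/\log(1/t))$ is not enough.
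\end{abstract}
\maketitle

\section{Introduction}

Variational data assimilation reconstructs the initial state of an evolution model by balancing a prior guess against measurements collected during a time window. Its four-dimensional form ($4D$-VAR) goes back to Le Dimet and Talagrand~\cite{LT}. For a finite-dimensional model with trajectory $y$ starting at $u$, one solves
\begin{equation}\label{eq:P}\tag{P}
\min_u\ \frac12\sum_{i=1}^n\big|H(y(t_i))-z(t_i)\big|^2_{R_i^{-1}}+\frac12|u-u_b|^2_{B^{-1}},
\end{equation}
where $z$ denotes the data, $u_b$ the background, and $R_i$, $B$ the error covariances. The observation operator $H$ converts model variables into measured quantities. It is nonlinear for many instruments, for instance those that measure radiance or precipitation, see~\cite{BLH,EBM}. In~\eqref{eq:P} this does not affect the role of second order conditions: for every smooth $H$, a stationary point with positive definite Hessian is a strict local minimizer.

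We are concerned with the function space problem
\begin{equation}\label{eq:problem}
\min_{u\in\Uad} f(u):=\frac12\sum_{k=1}^M\int_0^T\big[H(y(x_k,t))-z_k(t)\big]^2\,dt+\frac12\|u-u_b\|_{B^{-1}}^2,
\end{equation}
where $\Uad$ is a ball in $L^\beta(\Omega)$, $\beta>d$, and $y$ solves the semilinear parabolic equation
\begin{equation}\label{eq:state}
\partial_ty+Ay+g(y)=\ell,\qquad y(0)=u.
\end{equation}
This setting is due to Castro, De los Reyes and Neitzel~\cite{CDN}, who take $H$ to be the identity in order to simplify the analysis. Their second order sufficient condition (SSC)~\cite[Theorem 4.5]{CDN} states that, for $d=2$, a stationary point $\bar u$ with $f''(\bar u)h^2\ge\gamma\|h\|_{L^2}^2$ satisfies a quadratic growth condition in an $L^\beta$-neighborhood. We ask how far this theorem extends when $H$ is restored.

The difficulty can be seen from scaling. Add to $\bar u$ a bump of fixed height and width $\varepsilon$, centered at a station. The bump is small in $L^\beta$, and its second order contribution to the background term is of size $\varepsilon^d$. The station, however, sees a change of order one during a time of order $\varepsilon^2$. The shape of the misfit far away from the reference state therefore competes with the background term when $d=2$, and dominates it when $d=3$. The Hessian contains no information on this shape.

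To our knowledge, \cite{CDN} provides the only second order theory for pointwise-in-space observations with control in the initial condition. For the abstract theory of SSC and the two-norm discrepancy we refer to~\cite{CT}. Second order conditions for pointwise tracking have been obtained for elliptic equations in~\cite{AFO} and for fractional equations in~\cite{OS}. There the observed values depend continuously on the control in $L^2$, so that the effect above does not occur. Conditions of Pontryagin type enter the analysis of strong solutions of parabolic control problems in~\cite{BS}, where they account for nonconvexity in the control variable. In~\eqref{eq:problem} the control enters linearly and is penalized quadratically. Closer to our topic are~\cite{MNT,MN}, where rapidly oscillating variations turn the second variation of a distributed cost into pointwise necessary conditions of Legendre type. The conditions found below cannot be derived from the second variation.

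Two of our tools are borrowed from the calculus of variations. Testing with concentrating variations at a distinguished point is the idea behind quasiconvexity at the boundary, introduced by Ball and Marsden~\cite{BM}, who also showed that a positive second variation need not imply a local minimum. Splitting a general variation into a part governed by the Hessian and a concentrating part is the strategy of the sufficiency theorems of Grabovsky and Mengesha~\cite{GM} and Campos Cordero~\cite{CC}.

We prove three results, all under Assumption~\ref{as:main}. It requires in particular that $g$ and its first two derivatives be bounded, that $H'$ and $sH''(s)$ be bounded, and that the diffusion coefficient be continuous at the stations.

First, the SSC theorem is valid for affine $H$ and for no other (Theorem~\ref{thm:dichotomy}). Given a nonaffine $H$, any model with bounded $\ell$, any stations and any covariance $B$, we construct a background and continuous observations for which it fails, although $f$ is of class $C^2$ on $L^\beta(\Omega)$.

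The other two results say what must be added. They assume that the state and the data at the stations have limits as $t\downarrow0$, and their necessity parts assume that the constraint is inactive. Let $E_k^0$ be the Weierstrass excess of the misfit at station $x_k$ and time zero. For $d=2$ and $B^{-1}$ a compact perturbation of $\alpha\,\mathrm{Id}$, quadratic growth is equivalent to the SSC together with
\[
\alpha\sqrt{\det a(x_k)}>\sup_{0\neq h\in L^2(\R^2)}\frac{-2\int_0^\infty E_k^0\big((e^{t\Delta}h)(0)\big)\,dt}{\|h\|_{L^2}^2},\qquad k=1,\dots,M,
\]
where $a$ is the diffusion coefficient (Theorem~\ref{thm:2d}).

For $d=3$ the pointwise inequality $E_k^0\ge0$ is necessary, whatever the weight of the background. If $|H|$ grows linearly, $(E_k^0)''(0)>0$, and the limits are attained at the rate $o(1/\log(1/t))$, then this inequality and the SSC are sufficient (Theorem~\ref{thm:3d}). No strict inequality is needed, so the misfit may have several wells of equal depth. The reason is that analyticity in time limits the speed at which the observed state can pass from one well to another. The logarithmic rate is optimal (Theorem~\ref{thm:log}).

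Section~\ref{sec:prelim} fixes the setting and derives an exact expansion of the cost functional. The counterexample is constructed in Section~\ref{sec:dichotomy}. Sections~\ref{sec:2d} and~\ref{sec:3d} treat $d=2$ and $d=3$, respectively.

\section{Standing assumptions and preliminaries}\label{sec:prelim}

\subsection{Functional analytic framework}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ or $L^p(\R^d)$, and $c$ for a generic positive constant. The following assumption is in force throughout.

\begin{assumption}\label{as:main}
\hfill
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $I=(0,T)$ and $Q=\Omega\times I$. The stations $x_1,\dots,x_M\in\Omega$ are distinct.
\item $A=-\Div a\nabla$ carries homogeneous Dirichlet conditions. The coefficient $a\in L^\infty(\Omega;\R^{d\times d})$ is symmetric, uniformly elliptic, and continuous at each $x_k$. We set $a_k=a(x_k)$ and $J_k=\sqrt{\det a_k}$.
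\item $g\in C^2(\R)$, the functions $g,g',g''$ are bounded, and $g''$ is Lipschitz continuous.
\item The solution $y_\ell$ of $\partial_ty+Ay=\ell$, $y(0)=0$, lies in $L^q(I;C(\bar\Omega))$ for some $q>2$.
\item $H\in C^2(\R)$, and $H'(s)$ and $sH''(s)$ are bounded on $\R$.
\item $z_k\in L^\infty(I)$ and $u_b\in L^2(\Omega)$. The operator $B^{-1}$ is bounded, self-adjoint and coercive on $L^2(\Omega)$, and $(u,v)_{B^{-1}}=(B^{-1}u,v)_{L^2}$.
\item $\Uad=\{u\in L^\beta(\Omega):\|u\|_\beta^\beta\le b\}$ with $d<\beta<\infty$ and $b>0$.
\end{enumerate}
\end{assumption}

Item 4 holds for $\ell\in L^\infty(Q)$. It also holds in the setting of~\cite{CDN}, by Theorem~3.1 there. After decreasing $q$ we may suppose that $qd<2\beta$. For a function $v$ on $Q$ we write $v^k(t):=v(x_k,t)$. The misfit
\[
\phi_k(t,s):=\tfrac12\big(H(s)-z_k(t)\big)^2
\]
has a bounded second derivative $\partial_s^2\phi_k=(H')^2+(H-z_k)H''$, by items 5 and 6.

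Proposition~\ref{prop:C2} will show that $f\in C^2(L^\beta(\Omega))$, so the following notions make sense.

\begin{definition}
A control $\bar u\in\Uad$ is \emph{stationary} if $f'(\bar u)(u-\bar u)\ge0$ for all $u\in\Uad$. It is \emph{interior} if $\|\bar u\|_\beta^\beta<b$. It satisfies the \emph{SSC} if, for some $\gamma>0$,
\begin{equation}\tag{SSC}\label{eq:ssc}
f''(\bar u)h^2\ge\gamma\|h\|_2^2\qquad\forall h\in L^\beta(\Omega).
\end{equation}
For $p\in\{2,\beta\}$, we say that \emph{quadratic growth holds in $L^p$} if there are $\sigma,\varepsilon>0$ such that
\[
f(u)\ge f(\bar u)+\sigma\|u-\bar u\|_2^2\qquad\forall u\in\Uad\text{ with }\|u-\bar u\|_p\le\varepsilon.
\]
\end{definition}

Quadratic growth in $L^2$ implies quadratic growth in $L^\beta$. At an interior point, the latter implies $f'(\bar u)=0$ and~\eqref{eq:ssc}, by Taylor's formula along lines.

\subsection{Heat kernel estimates}
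Let $G_t(x,\xi)$ be the kernel of $e^{-tA}$, extended by zero outside $\Omega\times\Omega$. It is symmetric and satisfies Aronson's bound~\cite{Aronson}
\begin{equation}\label{eq:gauss}
0\le G_t(x,\xi)\le c\,t^{-d/2}e^{-|x-\xi|^2/(ct)},\qquad t>0.
\end{equation}
In particular $|e^{-tA}h|\le c\,t^{-d/(2p)}\|h\|_p$ for $1\le p\le\infty$. Bounded solutions of the parabolic equation are locally H\"older continuous by the De Giorgi--Nash theorem~\cite[Chapter III]{LSU}. The constants in both statements depend on $a$ only through its ellipticity bounds.

Let $\Gamma_t(\xi)=(4\pi t)^{-d/2}e^{-|\xi|^2/(4t)}$ and $\Gamma_t^k(x)=J_k^{-1}\Gamma_t(a_k^{-1/2}(x-x_k))$. Fix disjoint balls $U_k\subset\Omega$ centered at $x_k$. For $t>0$ we define
\[
O_kh(t)=(e^{-tA}h)(x_k),\qquad P_kh(t)=\int_{U_k}\Gamma_t^kh\,dx,\qquad Ph(t)=\int_{\R^d}\Gamma_th\,d\xi=(e^{t\Delta}h)(0).
\]

\begin{lemma}\label{lem:freeze}
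\hfill
\begin{itemize}
\item[$(i)$] $\|G_t(x_k,\cdot)-\Gamma_t^k\|_1+t^{d/4}\|G_t(x_k,\cdot)-\Gamma_t^k\|_2\to0$ as $t\downarrow0$.
\item[$(ii)$] Let $d=2$. Then $P\colon L^2(\R^2)\to L^2(0,\infty)$ has norm $\frac12$, and $O_k$, $P_k$ are bounded from $L^2(\Omega)$ to $L^2(0,\infty)$. The norm of $O_k-P_k\colon L^2(\Omega)\to L^2(0,\tau)$ tends to zero as $\tau\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $x_k=0$. The function $G^\varepsilon_t(x,\xi)=\varepsilon^dG_{\varepsilon^2t}(\varepsilon x,\varepsilon\xi)$ is the Dirichlet kernel of $-\Div a(\varepsilon\,\cdot)\nabla$ on $\varepsilon^{-1}\Omega$. It satisfies~\eqref{eq:gauss} and the interior H\"older estimates uniformly in $\varepsilon$. Hence every sequence $\varepsilon\to0$ has a subsequence along which $G^\varepsilon$ converges locally uniformly in $(0,\infty)\times\R^d\times\R^d$.

To identify the limit, take $\psi\in C_c^\infty(\R^d)$. The solutions of the rescaled equations with initial value $\psi$, extended by zero, are bounded in $L^\infty(L^2(\R^d))\cap L^2(H^1(\R^d))$ on finite time intervals. Since $a(\varepsilon\,\cdot)\to a_k$ locally uniformly, their weak limit is the unique solution in this class of the Cauchy problem with constant coefficient $a_k$. Thus $G_1^\varepsilon(0,\cdot)\to\Gamma_1^k$ pointwise and, by~\eqref{eq:gauss}, in $L^1\cap L^2$. This is the assertion with $t=\varepsilon^2$.

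$(ii)$ We use Hilbert's inequality in the following form~\cite[Chapter IX]{HLP}. If the kernel of an integral operator on $L^2(0,\infty)$ is bounded in modulus by a symmetric function $K(t,s)$ that is homogeneous of degree $-1$, then its norm is at most $\int_0^\infty K(1,s)s^{-1/2}ds$. The operator with kernel $1/(t+s)$ has norm exactly $\pi$.

The kernel of $PP^*$ is $1/(4\pi(t+s))$, and those of $O_kO_k^*$ and $P_kP_k^*$ are bounded by $c/(t+s)$. This proves the first two claims. Now put $Z_t=G_t(x_k,\cdot)-\one_{U_k}\Gamma_t^k$. By $(i)$, $\|Z_t\|_2\le\delta t^{-1/2}$ for $t<\tau$, where $\delta\to0$ as $\tau\downarrow0$. Together with~\eqref{eq:gauss}, this gives
\[
|(Z_t,Z_s)_{L^2}|\le\min\Big\{\frac{c}{t+s},\frac{\delta^2}{\sqrt{ts}}\Big\},\qquad t,s<\tau.
\]
The squared norm of $O_k-P_k$ is therefore at most $\int_0^\infty\min\{c/(1+s),\delta^2s^{-1/2}\}s^{-1/2}ds$. This tends to zero with $\delta$ by dominated convergence.
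\end{proof}

\subsection{Analysis of the state equation}
Let $\K v(t)=\int_0^te^{-(t-s)A}v(s)\,ds$. If $t^\kappa v$ is bounded for some $\kappa<1$, then $\K v$ is bounded, and $\K v(\cdot,t)$ is continuous in $\Omega$ by dominated convergence. We understand~\eqref{eq:state} in the mild sense,
\begin{equation}\label{eq:mild}
y=e^{-tA}u+y_\ell-\K g(y).
\end{equation}
For every $u\in L^2(\Omega)$, Picard iteration for the bounded function $y-e^{-tA}u-y_\ell$ yields a unique solution $y=S(u)$.

For $V\in L^\infty(Q)$ put $\K_V=\sum_{j\ge0}(-\K V)^j\K$, so that $\zeta=\K_Vv$ solves $\zeta=\K(v-V\zeta)$. The kernel of $\K^{j+1}$ is $\frac{(t-s)^j}{j!}G_{t-s}$. Hence $\K_V$ is an integral operator whose kernel is bounded in modulus by $e^{T\|V\|_\infty}G_{t-s}$. We also note that the semigroup property gives
\begin{equation}\label{eq:semigroup}
\K\big(s^{-\kappa}e^{-sA}|h|\big)(t)=\frac{t^{1-\kappa}}{1-\kappa}\,e^{-tA}|h|,\qquad0\le\kappa<1.
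\end{equation}

Fix $\bar u\in L^\beta(\Omega)$, and let $\bar y=S(\bar u)$ and $\bar\K=\K_{g'(\bar y)}$. With $h\in L^2(\Omega)$ we associate
\[
w=S(\bar u+h)-\bar y,\qquad\eta_h=e^{-tA}h-\bar\K\big(g'(\bar y)e^{-sA}h\big),\qquad\omega_h=-\bar\K\big(g''(\bar y)\eta_h^2\big).
\]
Thus $\eta_h$ and $\omega_h$ solve the first and second order linearized equations. For a sequence $h_n$ we write $w_n$ for the corresponding differences of states.

\begin{lemma}\label{lem:state}
For $h\in L^2(\Omega)$, the following estimates hold pointwise in $Q$:
\begin{align}
|w|+|\eta_h|&\le c\,e^{-tA}|h|\le c\,t^{-d/4}\|h\|_2,\label{eq:s1}\\
|w-e^{-tA}h|+|\eta_h-e^{-tA}h|&\le c\,t\,e^{-tA}|h|\le c\,t^{1-d/4}\|h\|_2,\label{eq:s2}\\
|w-\eta_h|+|\omega_h|&\le c\,t^{1-d/2}\|h\|_2^2.\label{eq:s3}
\end{align}
If $h_n=r_nv_n$ with $r_n\downarrow0$ and $v_n\rightharpoonup v$ in $L^2(\Omega)$, then pointwise in $Q$
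\begin{equation}\label{eq:s4}
r_n^{-1}w_n\to\eta_v,\qquad r_n^{-2}(w_n-\eta_{h_n})\to\tfrac12\omega_v,\qquad\omega_{v_n}\to\omega_v.
\end{equation}
\end{lemma}

\begin{proof}
With $V=\int_0^1g'(\bar y+\theta w)\,d\theta$ we have $w=e^{-tA}h-\K_V(Ve^{-sA}h)$. So~\eqref{eq:s1} and~\eqref{eq:s2} follow from~\eqref{eq:semigroup} with $\kappa=0$. Next,
\[
w-\eta_h=-\bar\K N,\qquad N=w^2\int_0^1(1-\theta)g''(\bar y+\theta w)\,d\theta.
\]
By~\eqref{eq:s1}, both $|N|$ and $\eta_h^2$ are bounded at time $s$ by $c\|h\|_2s^{-d/4}e^{-sA}|h|$. Now~\eqref{eq:semigroup} with $\kappa=d/4$ gives~\eqref{eq:s3}.

For fixed $(x,t)$, the map $h\mapsto\eta_h(x,t)$ is a bounded linear functional on $L^2(\Omega)$. Hence $\eta_{v_n}\to\eta_v$ pointwise, and~\eqref{eq:s3} gives the first limit in~\eqref{eq:s4}. Consequently $r_n^{-2}N_n\to\frac12g''(\bar y)\eta_v^2$ pointwise. In the integral defining $\bar\K(r_n^{-2}N_n)(x,t)$, the times $s<\tau$ contribute at most $c\,\tau^{1-d/4}t^{-d/4}$, uniformly in $n$. For $s>\tau$ the functions $r_n^{-2}N_n$ are uniformly bounded, so dominated convergence applies. Letting $\tau\downarrow0$ proves the second limit. The third is proved in the same way.
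\end{proof}

We abbreviate
\[
\mu_k(t)=\partial_s\phi_k(t,\bar y^k(t)),\qquad\nu_k(t)=\partial_s^2\phi_k(t,\bar y^k(t)).
\]
Then $\nu_k\in L^\infty(I)$ and $\mu_k\in L^q(I)$. Since $q>2$, the function $t^{1-d/2}\mu_k$ is integrable.

\begin{proposition}\label{prop:C2}
The functional $f$ is twice continuously Fr\'echet differentiable on $L^\beta(\Omega)$, and
\begin{align}
f'(\bar u)h&=\sum_k\int_0^T\mu_k\eta_h^k\,dt+(\bar u-u_b,h)_{B^{-1}},\label{eq:f1}\\
f''(\bar u)h^2&=\sum_k\int_0^T\big(\nu_k(\eta_h^k)^2+\mu_k\omega_h^k\big)\,dt+\|h\|_{B^{-1}}^2.\label{eq:f2}
\end{align}
\end{proposition}

\begin{proof}
Let $X_\kappa=\{v:t^\kappa v\in L^\infty(Q)\}$ and $\kappa=d/(2\beta)<\frac12$. Choose $\theta\in(0,1]$ with $\kappa':=(2+\theta)\kappa<1$. The function $g''$ is globally $\theta$-H\"older continuous, so $v\mapsto g(y_\ell+v)$ is of class $C^2$ from $X_\kappa$ to $X_{\kappa'}$. Moreover, $\K\colon X_{\kappa'}\to L^\infty(Q)$ and $u\mapsto e^{-tA}u\colon L^\beta(\Omega)\to X_\kappa$ are bounded. The operator $\mathrm{Id}+\K g'(\bar y)$ has the bounded inverse $\mathrm{Id}-\bar\K g'(\bar y)$ on $X_\kappa$.

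By the implicit function theorem, $u\mapsto S(u)-y_\ell$ is $C^2$ into $X_\kappa$, with derivatives $\eta_h$ and $\omega_h$ at $\bar u$. Evaluating~\eqref{eq:mild} at $x_k$ and using $q\kappa<1$, we see that $u\mapsto S(u)^k$ is $C^2$ into $L^q(I)$. Finally, $v\mapsto\int_I\phi_k(t,v)\,dt$ is $C^2$ on $L^q(I)$, because $q>2$ and $\partial_s^2\phi_k$ is bounded and continuous in $s$. The chain rule completes the proof.
\end{proof}

\subsection{The excess function}
The Weierstrass excess of the misfit along $\bar y$ is
\[
E_k(t,s)=\phi_k(t,\bar y^k(t)+s)-\phi_k(t,\bar y^k(t))-\mu_k(t)s.
\]
Since $\partial_s^2\phi_k$ is bounded,
\begin{equation}\label{eq:E1}
E_k(t,0)=0,\qquad|E_k(t,s)-E_k(t,s')|\le c\,(|s|+|s'|)|s-s'|.
\end{equation}
From~\eqref{eq:f1} we obtain, for $h\in L^\beta(\Omega)$, the exact expansion
\begin{equation}\label{eq:expansion}
f(\bar u+h)-f(\bar u)=f'(\bar u)h+\sum_k\int_0^TE_k(t,w^k)\,dt+\frac12\|h\|_{B^{-1}}^2+\mathcal R(h),
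\end{equation}
where $\mathcal R(h)=\sum_k\int_0^T\mu_k(w^k-\eta_h^k)\,dt$. By Lemma~\ref{lem:state} and dominated convergence,
\begin{equation}\label{eq:R}
r_n^{-2}\,\mathcal R(r_nv_n)\to\frac12\sum_k\int_0^T\mu_k\omega_v^k\,dt\qquad\text{if }r_n\downarrow0,\ v_n\rightharpoonup v\text{ in }L^2(\Omega).
\end{equation}

The next assumption is imposed only where we say so.

\begin{assumption}\label{as:limit}
For each $k$, and for suitable representatives, the limits $\bar s_k=\lim_{t\downarrow0}\bar y^k(t)$ and $z_k^0=\lim_{t\downarrow0}z_k(t)$ exist and are finite.
\end{assumption}

Under this assumption we set $\phi_k^0(s)=\frac12(H(s)-z_k^0)^2$ and
\begin{gather*}
E_k^0(s)=\phi_k^0(\bar s_k+s)-\phi_k^0(\bar s_k)-(\phi_k^0)'(\bar s_k)s,\\
m(t)=\max_k\sup_{0<t'\le t}\big(|\bar y^k(t')-\bar s_k|+|z_k(t')-z_k^0|\big).
\end{gather*}
The function $E_k^0$ also satisfies~\eqref{eq:E1}, and $\nu_k(t)\to(E_k^0)''(0)$ as $t\downarrow0$. Moreover,
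\begin{gather}
|E_k(t,s)-E_k^0(s)|\le c\,m(t)(1+|s|)\quad\text{for all $s$ and small }t,\label{eq:E2}\\
\sup_{s\ne0}s^{-2}|E_k(t,s)-E_k^0(s)|\to0\quad\text{as }t\downarrow0.\label{eq:E3}
\end{gather}
Indeed, \eqref{eq:E2} follows from the boundedness of $H'$ and $\partial_s^2\phi_k$. It implies~\eqref{eq:E3} for $|s|\ge1$. For $|s|\le1$ one uses Taylor's formula and the local uniform continuity of $H$, $H'$ and $H''$.

\begin{remark}
Suppose that $\ell$ is bounded, that $\bar u$ is H\"older continuous near the stations, and that the $z_k$ are H\"older continuous at $t=0$. Then Assumption~\ref{as:limit} holds with $m(t)=O(t^\theta)$ for some $\theta>0$, by the De Giorgi--Nash estimates. We do not claim that every stationary point has this regularity. It is a hypothesis on the candidate, like the $C^1$ hypothesis in~\cite{GM}.
\end{remark}

\section{$4D$-VAR Problem: Affine and nonaffine observation operators}\label{sec:dichotomy}

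\subsection{Concentrating variations}
We first make the scaling argument of the introduction precise.

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{as:limit} hold and let $f'(\bar u)=0$. Fix $k$ and $h\in C_c^\infty(\R^d)$, and put $h_\varepsilon(x)=h\big(a_k^{-1/2}(x-x_k)/\varepsilon\big)$. Then $\|h_\varepsilon\|_p^p=J_k\varepsilon^d\|h\|_p^p$ for $p<\infty$ and small $\varepsilon$, and
\[
f(\bar u+h_\varepsilon)-f(\bar u)=\varepsilon^2\int_0^\infty E_k^0(Ph(t))\,dt+\frac12\|h_\varepsilon\|_{B^{-1}}^2+o(\varepsilon^2)\qquad\text{as }\varepsilon\downarrow0.
\]
\end{lemma}

\begin{proof}
We use~\eqref{eq:expansion}. Since $\varepsilon^{-d/2}h_\varepsilon\rightharpoonup0$ in $L^2(\Omega)$, \eqref{eq:R} gives $\mathcal R(h_\varepsilon)=o(\varepsilon^d)$. For $j\ne k$, \eqref{eq:gauss} and~\eqref{eq:s1} yield $|w^j|\le c\,\varepsilon^d$, so station $x_j$ contributes $O(\varepsilon^{2d})$.

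At $x_k$, the same estimates give $|w^k(\varepsilon^2t)|\le c\min\{1,t^{-d/2}\}$, which is square integrable on $(0,\infty)$. We have $\int\Gamma^k_{\varepsilon^2t}h_\varepsilon\,dx=Ph(t)$. So Lemma~\ref{lem:freeze}$(i)$ and~\eqref{eq:s2} show that $w^k(\varepsilon^2t)\to Ph(t)$ for each $t>0$. By~\eqref{eq:E1}, \eqref{eq:E3} and dominated convergence,
\[
\varepsilon^{-2}\int_0^TE_k(t,w^k(t))\,dt=\int_0^{T/\varepsilon^2}E_k\big(\varepsilon^2t,w^k(\varepsilon^2t)\big)\,dt\to\int_0^\infty E_k^0(Ph(t))\,dt.\qedhere
\]
\end{proof}

\subsection{Splitting of general variations}
For $v\in L^2(\Omega)$ and $0<\tau<T$, let
\[
\mathcal Q_\tau(v)=\sum_k\int_\tau^T\nu_k(\eta_v^k)^2\,dt+\sum_k\int_0^T\mu_k\omega_v^k\,dt+\|v\|_{B^{-1}}^2.
\]
If all $\eta_v^k$ lie in $L^2(I)$, we also allow $\tau=0$. For $d=2$ this is always the case, by Lemma~\ref{lem:freeze}$(ii)$ and~\eqref{eq:s2}.

\begin{lemma}\label{lem:split}
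Let $\bar u$ be stationary and satisfy~\eqref{eq:ssc}.
\begin{itemize}
\item[$(i)$] $\mathcal Q_0(v)\ge\gamma\|v\|_2^2$ for every $v\in L^2(\Omega)$ with $\eta_v^1,\dots,\eta_v^M\in L^2(I)$.
\item[$(ii)$] Suppose that quadratic growth in $L^2$ fails. Then there are $h_n=r_nv_n\in L^\beta(\Omega)$ with $r_n\downarrow0$, $\|v_n\|_2=1$ and $v_n\rightharpoonup v$ in $L^2(\Omega)$ such that, for every $\tau\in(0,T)$,
\begin{equation}\label{eq:split}
\mathcal Q_\tau(v)+\limsup_{n\to\infty}\Big\{\|v_n-v\|_{B^{-1}}^2+\frac2{r_n^2}\sum_k\int_0^\tau E_k(t,w_n^k)\,dt\Big\}\le0.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The functions $v_\delta=e^{-\delta A}v$ are bounded and converge to $v$ in $L^2(\Omega)$ as $\delta\downarrow0$. By~\eqref{eq:s2}, the linear map $v\mapsto\eta_v^k-O_kv$ is bounded from $L^2(\Omega)$ to $L^\infty(I)$. In particular $O_kv\in L^2(0,T+1)$, and hence $O_kv_\delta=O_kv(\cdot+\delta)\to O_kv$ in $L^2(I)$. It follows that $\eta^k_{v_\delta}\to\eta_v^k$ in $L^2(I)$. Using~\eqref{eq:s3} and~\eqref{eq:s4} for the terms containing $\omega$, we get $\mathcal Q_0(v)=\lim_{\delta\downarrow0}f''(\bar u)v_\delta^2\ge\gamma\|v\|_2^2$.

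$(ii)$ There are $h_n\neq0$ with $\bar u+h_n\in\Uad$, $r_n=\|h_n\|_2\to0$ and $f(\bar u+h_n)-f(\bar u)<r_n^2/n$. Pass to a subsequence along which $r_n$ decreases and $v_n=h_n/r_n$ converges weakly to some $v$. Multiply~\eqref{eq:expansion} by $2r_n^{-2}$ and drop the term $f'(\bar u)h_n\ge0$. On $(\tau,T)$, the functions $r_n^{-1}w_n^k$ are uniformly bounded and converge pointwise to $\eta_v^k$. Hence
\[
2r_n^{-2}\int_\tau^TE_k(t,w_n^k)\,dt\to\int_\tau^T\nu_k(\eta_v^k)^2\,dt.
\]
Now~\eqref{eq:split} follows from~\eqref{eq:R} and $\|v_n\|_{B^{-1}}^2=\|v\|_{B^{-1}}^2+\|v_n-v\|_{B^{-1}}^2+o(1)$.
\end{proof}

\begin{corollary}\label{cor:suff}
Let $\bar u$ be stationary and satisfy~\eqref{eq:ssc}, and let $\nu_k\ge c_0>0$ on some interval $(0,\tau_0)$ for all $k$. Suppose that for each $\tau\in(0,\tau_0)$ there is $\varepsilon>0$ such that
\begin{equation}\label{eq:initial}
\int_0^\tau E_k(t,w^k)\,dt\ge0\qquad\text{for all $k$ and all $h\in L^\beta(\Omega)$ with }\|h\|_2\le\varepsilon.
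\end{equation}
Then quadratic growth holds in $L^2$.
\end{corollary}

\begin{proof}
Otherwise, \eqref{eq:split} and $\|v_n-v\|_2^2\to1-\|v\|_2^2$ give $\mathcal Q_\tau(v)+c(1-\|v\|_2^2)\le0$ for all $\tau<\tau_0$. Let $\tau\downarrow0$. Since $\nu_k\ge c_0$ near zero, monotone convergence shows that $\eta_v^k\in L^2(I)$. Lemma~\ref{lem:split}$(i)$ then yields $\gamma\|v\|_2^2+c(1-\|v\|_2^2)\le0$, which is impossible because $\|v\|_2\le1$.
\end{proof}

\subsection{The counterexample}
Given $\bar s,\rho\in\R$, the excess at $\bar s$ of the misfit $\phi=\frac12(H-z^0)^2$ with $z^0=H(\bar s)-\rho$ is
\begin{equation}\label{eq:Erho}
E(s)=\tfrac12\big(H(\bar s+s)-H(\bar s)\big)^2+\rho D(s),\qquad D(s)=H(\bar s+s)-H(\bar s)-H'(\bar s)s.
\end{equation}
Note that $E''(0)=H'(\bar s)^2+\rho H''(\bar s)$.

\begin{lemma}\label{lem:scalar}
Suppose that $H$ is not affine.
\begin{itemize}
\item[$(i)$] For every $K\ge0$ there are $\bar s,\rho\in\R$ and $h\in C_c^\infty(\R^d)$ such that $E''(0)\ge0$ and $\int_0^\infty E(Ph)\,dt+K\|h\|_2^2<0$.
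\item[$(ii)$] For $K=0$ one can achieve $E''(0)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty(\R^d)$ with $0\le\psi\le1$ and $\psi(0)=1$. Then $0\le P\psi\le1$, $P\psi(t)\to1$ as $t\downarrow0$, and $P\psi\in L^2(0,\infty)$.

$(i)$ Let $V$ be a component of $\{H''\ne0\}$. Replacing $(H,\rho)$ by $(-H,-\rho)$ does not change $E$, so we may assume $H''>0$ on $V$.

Suppose first that $V$ has a finite endpoint $\bar s$. Then $E''(0)=H'(\bar s)^2\ge0$ for every $\rho$. Choose $s_*$ with $\bar s+s_*\in V$ and put $h=s_*\psi$. We have $\int_0^\infty D(Ph)\,dt>0$, so every sufficiently negative $\rho$ works.

Now let $V=\R$. Then $H'$ has finite limits $H'_-<H'_+$ at $\mp\infty$. After the reflection $s\mapsto-s$, if necessary, $H'_+\ne0$. Since $H''$ is positive and integrable, there is a sequence $\bar s\to+\infty$ along which $\bar sH''(\bar s)\to0$. Take $h=-2\bar s\psi$ and $\rho=-L\bar s$, with $L>0$ still to be chosen. Along the sequence,
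\[
0\le\bar s^{-1}D(Ph(t))\to(H'_+-H'_-)\big(2P\psi(t)-1\big)_+\qquad\text{for each }t>0.
\]
By Fatou's lemma, $\int_0^\infty D(Ph)\,dt\ge c_1\bar s$ for large $\bar s$, with $c_1>0$. As $H$ is Lipschitz continuous,
\[
\int_0^\infty E(Ph)\,dt+K\|h\|_2^2\le(c_2-c_1L)\bar s^2,
\]
where $c_1,c_2$ do not depend on $L$ or $\bar s$. Fix $L>c_2/c_1$. Then $E''(0)=H'(\bar s)^2-L\bar sH''(\bar s)\to(H'_+)^2>0$, so a sufficiently large element of the sequence works.

$(ii)$ Choose $s_1$ with $H''(s_1)\ne0$, and then $z^0$ such that $\phi=\frac12(H-z^0)^2$ has $\phi''(s_1)<0$. A nonnegative concave function on $\R$ is constant, so the set $W=\{\phi''>0\}$ is not empty. Let $s_2$ be a point of $\overline W$ nearest to $s_1$. Then $\phi''\le0$ between $s_2$ and $s_1$. The excess of $\phi$ at $s_2$ is therefore nonpositive between $0$ and $s_1-s_2$, and negative near $s_1-s_2$. With $h=(s_1-s_2)\psi$, this gives $\int_0^\infty E(Ph)\,dt<0$ for the base point $s_2$. For fixed $z^0$, the integral depends continuously on the base point, by dominated convergence. So it remains negative for some $\bar s\in W$ close to $s_2$.
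\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let Assumption~\ref{as:main} hold, with $d=2$ or $d=3$.
\begin{itemize}
\item[$(i)$] If $H$ is affine, then quadratic growth in $L^2$ holds at every stationary point that satisfies~\eqref{eq:ssc}.
\item[$(ii)$] Let $H$ be nonaffine and $\ell\in L^\infty(Q)$, and keep all data other than $u_b$ and $z_k$ fixed. There exist $u_b\in L^2(\Omega)$, $z_1,\dots,z_M\in C(\bar I)$ and an interior control $\bar u\in C_c^\infty(\Omega)$ such that
\[
f'(\bar u)=0,\qquad f''(\bar u)h^2\ge\tfrac12\|h\|_{B^{-1}}^2\quad\forall h\in L^\beta(\Omega),
\]
but $f(\bar u+h_\varepsilon)<f(\bar u)$ for a family $h_\varepsilon\in C_c^\infty(\Omega)$ that is bounded in $L^\infty(\Omega)$ and whose supports shrink to $x_1$. In particular, $\bar u$ is not a local minimizer of~\eqref{eq:problem} in the $L^p$-norm for any $p<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
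$(i)$ If $H$ is constant, $f$ is a coercive quadratic functional. Otherwise $\nu_k=(H')^2>0$ and $E_k(t,s)=\frac12(H')^2s^2\ge0$, so Corollary~\ref{cor:suff} applies.

$(ii)$ For $d=2$, take $\bar s,\rho,h$ from Lemma~\ref{lem:scalar}$(i)$ with $K=\frac12J_1\|B^{-1}\|$. For $d=3$, take them from Lemma~\ref{lem:scalar}$(ii)$. Choose $\bar u\in C_c^\infty(\Omega)$ equal to $\bar s$ near $x_1$, with support so small that $\|\bar u\|_\beta^\beta<b$. By the De Giorgi--Nash theorem the functions $\bar y^k$ are continuous on $\bar I$, and $\bar y^1(0)=\bar s$. For $0<\tau<T$ put $\chi(t)=(1-t/\tau)_+$ and
\[
z_1=H(\bar y^1)-\rho\chi,\qquad z_k=H(\bar y^k)\quad(k\ge2).
\]
Assumption~\ref{as:limit} holds, and $E_1^0$ is the function~\eqref{eq:Erho}. For $k\ge2$ we have $\mu_k=0$ and $\nu_k\ge0$, while
\[
\mu_1=\rho\chi H'(\bar y^1),\qquad\nu_1=(1-\chi)H'(\bar y^1)^2+\chi\big[H'(\bar y^1)^2+\rho H''(\bar y^1)\big].
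\]
The bracket tends to $E''(0)$ as $t\downarrow0$. If $d=3$, it follows that $\nu_1\ge0$ for small $\tau$. If $d=2$, it follows that $\nu_1\ge-o(1)$ as $\tau\downarrow0$, and in this case $\|\eta_v^1\|_{L^2(I)}\le c\|v\|_2$. In both cases~\eqref{eq:s3} gives
\[
\Big|\int_0^T\mu_1\omega_v^1\,dt\Big|\le c\,\tau^{2-d/2}\|v\|_2^2.
\]
By~\eqref{eq:f2}, we can therefore fix $\tau$ so that $f''(\bar u)v^2\ge\frac12\|v\|_{B^{-1}}^2$ for all $v\in L^\beta(\Omega)$.

Since $\mu_1$ is bounded and $d<4$, \eqref{eq:s1} shows that $v\mapsto\int_I\mu_1\eta_v^1\,dt$ is a bounded functional on $L^2(\Omega)$. Let $p_0\in L^2(\Omega)$ represent it and set $u_b=\bar u+Bp_0$. This does not affect $f''$, and $f'(\bar u)=0$ by~\eqref{eq:f1}.

Finally, let $h_\varepsilon$ be as in Lemma~\ref{lem:conc} with $k=1$. Then $\bar u+h_\varepsilon\in\Uad$ for small $\varepsilon$, and $\frac12\|h_\varepsilon\|_{B^{-1}}^2\le\frac12J_1\|B^{-1}\|\varepsilon^d\|h\|_2^2$. Lemmas~\ref{lem:conc} and~\ref{lem:scalar} give
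\[
\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}\big(f(\bar u+h_\varepsilon)-f(\bar u)\big)<0.\qedhere
\]
\end{proof}

\begin{remark}
For $d=2$ and $L^\beta$-neighborhoods, part $(i)$ corresponds to~\cite[Theorem 4.5]{CDN}. Part $(ii)$ shows that the proof given there cannot be repaired for nonaffine $H$ by increasing $\beta$, or by assuming $H$ to be smooth and close to the identity. The background in part $(ii)$ may be unbounded near $x_1$. Example~\ref{ex:rain} shows that for suitable $H$ the failure already occurs with constant data.
\end{remark}

\section{$4D$-VAR Problem: Two-dimensional case}\label{sec:2d}

In this section $d=2$, so that the two terms in Lemma~\ref{lem:conc} have the same order.

\subsection{Necessary and sufficient conditions}
For a Borel function $E\colon\R\to\R$ with $|E(s)|\le cs^2$ we define
\begin{equation}\label{eq:Lambda}
\Lambda(E)=\sup_{0\ne h\in L^2(\R^2)}\frac{-2\int_0^\infty E(Ph(t))\,dt}{\|h\|_2^2}.
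\end{equation}
This number is finite by Lemma~\ref{lem:freeze}$(ii)$. It is nonnegative because $Ph=0$ for odd $h$.

\begin{theorem}\label{thm:2d}
Let $d=2$, and let $B^{-1}-\alpha\,\mathrm{Id}$ be compact for some $\alpha>0$. Let $\bar u$ be stationary, let Assumptions~\ref{as:main} and~\ref{as:limit} hold, and put
\[
\alpha_*=\max_{1\le k\le M}\frac{\Lambda(E_k^0)}{J_k}.
\]
\begin{itemize}
\item[$(i)$] If~\eqref{eq:ssc} holds and $\alpha>\alpha_*$, then quadratic growth holds in $L^2$.
\item[$(ii)$] If $\bar u$ is interior and a local minimizer in $L^\beta$, then $\alpha\ge\alpha_*$.
\item[$(iii)$] If $\bar u$ is interior, then quadratic growth holds in $L^\beta$, or equivalently in $L^2$, if and only if~\eqref{eq:ssc} holds and $\alpha>\alpha_*$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Suppose not, and take $r_n,v_n,v$ from Lemma~\ref{lem:split}$(ii)$. Put $\tilde v_n=v_n-v$. By compactness,
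\begin{equation}\label{eq:Blimit}
\|\tilde v_n\|_{B^{-1}}^2=\alpha\|\tilde v_n\|_2^2+o(1),\qquad\|\tilde v_n\|_2^2\to1-\|v\|_2^2.
\end{equation}
Below, $\delta(\tau)$ denotes quantities that do not depend on $n$ and tend to zero as $\tau\downarrow0$. We decompose
\[
r_n^{-1}w_n^k-P_k\tilde v_n=(r_n^{-1}w_n^k-O_kv_n)+O_kv+(O_k-P_k)\tilde v_n.
\]
By~\eqref{eq:s2} and Lemma~\ref{lem:freeze}$(ii)$, each of the three terms on the right has norm at most $\delta(\tau)$ in $L^2(0,\tau)$. Also, $P_k\tilde v_n$ is bounded in $L^2(0,\infty)$. Thus~\eqref{eq:E1} and~\eqref{eq:E3} imply
\begin{equation}\label{eq:replace}
r_n^{-2}\int_0^\tau E_k(t,w_n^k)\,dt\ge r_n^{-2}\int_0^\tau E_k^0(r_nP_k\tilde v_n)\,dt-\delta(\tau).
\end{equation}

Since $\tilde v_n\rightharpoonup0$, the functions $P_k\tilde v_n$ tend to zero pointwise. They are bounded by $c/t$, because $\tilde v_n$ is bounded in $L^1(\Omega)$. So they tend to zero in $L^2(\tau,\infty)$, and the integral on the right of~\eqref{eq:replace} may be extended to $(0,\infty)$ at the price of an error that vanishes as $n\to\infty$.

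Now $r_nP_k\tilde v_n=P\hat h$ for $\hat h(\xi)=r_n(\one_{U_k}\tilde v_n)(x_k+a_k^{1/2}\xi)$, and $\|\hat h\|_2^2=r_n^2J_k^{-1}\|\tilde v_n\|_{L^2(U_k)}^2$. The balls $U_k$ are disjoint, so~\eqref{eq:Lambda} gives
\[
\frac2{r_n^2}\sum_k\int_0^\infty E_k^0(r_nP_k\tilde v_n)\,dt\ge-\alpha_*\|\tilde v_n\|_2^2.
\]
Inserting this and~\eqref{eq:Blimit} into~\eqref{eq:split}, we obtain
\[
\mathcal Q_\tau(v)+(\alpha-\alpha_*)(1-\|v\|_2^2)\le\delta(\tau).
\]
Letting $\tau\downarrow0$ and using Lemma~\ref{lem:split}$(i)$ leads to $\gamma\|v\|_2^2+(\alpha-\alpha_*)(1-\|v\|_2^2)\le0$, a contradiction.

$(ii)$ and $(iii)$ Let $\bar u$ be interior. Suppose that $f(u)\ge f(\bar u)+\sigma\|u-\bar u\|_2^2$ in an $L^\beta$-neighborhood of $\bar u$, where $\sigma\ge0$. Apply Lemma~\ref{lem:conc}. As $\varepsilon^{-1}h_\varepsilon\rightharpoonup0$ in $L^2(\Omega)$, we have $\varepsilon^{-2}\|h_\varepsilon\|_{B^{-1}}^2\to\alpha J_k\|h\|_2^2$. Hence
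\[
2\int_0^\infty E_k^0(Ph)\,dt+(\alpha-2\sigma)J_k\|h\|_2^2\ge0\qquad\forall h\in C_c^\infty(\R^2).
\]
By~\eqref{eq:E1} and Lemma~\ref{lem:freeze}$(ii)$, the left-hand side is continuous on $L^2(\R^2)$. Therefore $\alpha_*\le\alpha-2\sigma$. The case $\sigma=0$ is $(ii)$. The case $\sigma>0$, together with $(i)$ and the necessity of~\eqref{eq:ssc}, gives $(iii)$.
\end{proof}

\subsection{Bounds for the threshold}
It is natural to compare $\Lambda(E)$ with the pointwise quantity $\lambda(E)=\sup_{s\ne0}(-2E(s)/s^2)_+$.

\begin{proposition}\label{prop:bounds}
Let $E$ be a Borel function with $|E(s)|\le cs^2$.
\begin{itemize}
\item[$(i)$] $\Lambda(E)\le\frac14\lambda(E)$, with equality for $E(s)=-s^2$. If $E\in C^2(\R)$, then $\Lambda(E)\ge-\frac14E''(0)$.
\item[$(ii)$] If $E$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, then $\Lambda(E)\ge\frac1{8\pi}\lambda(E)$. Equality holds for $E=-\one_{[\theta,\infty)}$, $\theta>0$.
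\end{itemize}
\end{proposition}

\begin{proof}
Part $(i)$ follows from $\|P\|=\frac12$. For the lower bound, replace $h$ by $\delta h$ in~\eqref{eq:Lambda} and let $\delta\downarrow0$.

For $(ii)$, take $h=8\pi s\,\Gamma_1$ with $s\ne0$. Then $\|h\|_2^2=8\pi s^2$ and $Ph(t)=2s/(1+t)$. By monotonicity, $-\int_0^\infty E(Ph)\,dt\ge-E(s)$, which gives the inequality. On the other hand, every $h\in L^2(\R^2)$ satisfies $|Ph(t)|^2\le\|\Gamma_t\|_2^2\|h\|_2^2=\|h\|_2^2/(8\pi t)$. So the set $\{Ph\ge\theta\}$ has measure at most $\|h\|_2^2/(8\pi\theta^2)$. This proves the equality.
\end{proof}

Thus the threshold is determined neither by $E''(0)$ nor by $\lambda(E)$. The following example is modeled on the assimilation of precipitation when the background is dry and rain is observed, cf.~\cite{EBM}.

\begin{example}\label{ex:rain}
Let $A=-\Delta$, $g=0$, $\ell=0$, $M=1$, $B^{-1}=\alpha\,\mathrm{Id}$, $u_b=0$ and $z_1=1$. Fix $0<\theta<1$, and let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,\theta]$ and $H=1$ on $[1,\infty)$. By the maximum principle,
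\[
f(u)=\frac T2+\frac\alpha2\|u\|_2^2\qquad\text{whenever }\|u\|_\infty\le\theta.
\]
The control $\bar u=0$ is stationary and interior, and $f''(0)h^2=\alpha\|h\|_2^2$. Its excess satisfies $-\frac12\one_{[\theta,\infty)}\le E_1^0\le-\frac12\one_{[1,\infty)}$. For $d=2$, Proposition~\ref{prop:bounds} gives
\[
\frac1{8\pi}\le\alpha_*\le\frac1{8\pi\theta^2}.
\]
So $\bar u$ is a strict local minimizer in $L^\beta$ for $\alpha>1/(8\pi\theta^2)$, and is not a local minimizer for $\alpha<1/(8\pi)$. For $d=3$, Theorem~\ref{thm:3d} below shows that it is not a local minimizer in $L^\beta$ for any $\alpha$.

Suppose instead that observations are taken only at the times $iT/n$, $i=1,\dots,n$, as in~\eqref{eq:P}. Then the misfit is constant on an $L^\beta$-ball of radius $c\,n^{-d/(2\beta)}$ around $0$, by~\eqref{eq:gauss}. Hence $\bar u$ is a strict local minimizer for every $n$ and every $\alpha$. The obstruction appears only in the limit of continuous observation.
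\end{example}

\section{$4D$-VAR Problem: Three-dimensional case}\label{sec:3d}

In this section $d=3$, and the background term in Lemma~\ref{lem:conc} is of lower order. Everything now depends on how sharply the curve $t\mapsto(e^{-tA}h)(x_k)$ can change its value.

\subsection{Sharp transitions of the observed state}
Our first lemma constructs a step with squared $L^2$-error $O(1/n)$ from initial data of size $e^{O(n)}$.

\begin{lemma}\label{lem:step}
There are $C_0\ge2$ and functions $\psi_n\in L^1(\R^3)\cap L^\infty(\R^3)$, $n\ge1$, such that
\[
\|\psi_n\|_1+\|\psi_n\|_\infty\le C_0^n,\qquad\|P\psi_n-\one_{(0,1)}\|_{L^2(0,\infty)}^2\le\frac cn.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ let
\[
e_j=\frac{(-1)^j(4\pi)^{3/2}}{(3/2)_j}\,\partial_t^j\Gamma_t\big|_{t=1},\qquad(3/2)_j=\prod_{i=0}^{j-1}\Big(\frac32+i\Big)\ge j!.
\]
Differentiating the identity $P\Gamma_s(t)=(4\pi(s+t))^{-3/2}$ in $s$ shows that $Pe_j(t)=\zeta^{3/2+j}$, where $\zeta=1/(1+t)$. Cauchy's estimate for $t\mapsto\Gamma_t$ on the circle $|t-1|=\frac12$ gives $\|e_j\|_1+\|e_j\|_\infty\le c\,2^j$.

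Let $\Phi(\zeta)=\zeta^{-3/2}\one_{(1/2,1]}(\zeta)$ on $[0,1]$. The function $\varphi\mapsto\Phi((1+\cos\varphi)/2)$ has bounded variation, so its cosine coefficients $c_j$ are $O(1/(j+1))$. With the Chebyshev polynomials $\mathcal T_j$, put
\[
\Pi_n(\zeta)=\sum_{j\le n}c_j\mathcal T_j(2\zeta-1)=:\sum_{j\le n}b_j\zeta^j.
\]
Parseval's identity and $|d\zeta|\le|d\varphi|$ yield $\int_0^1|\Pi_n-\Phi|^2d\zeta\le c/n$. The coefficients of $\mathcal T_j(2\zeta-1)$ alternate in sign, so their moduli sum to $|\mathcal T_j(-3)|\le6^j$. Hence $\sum_j|b_j|\le c\,6^n$.

The function $\psi_n=\sum_jb_je_j$ therefore has the required size, and
\[
\int_0^\infty|P\psi_n-\one_{(0,1)}|^2\,dt=\int_0^1\zeta\,|\Pi_n-\Phi|^2\,d\zeta\le\frac cn.\qedhere
\]
\end{proof}

The second lemma will show that no cheaper transition is possible. It rests on Bernstein's inequality: a trigonometric polynomial $\Theta$ of degree at most $N$ satisfies $\max|\Theta'|\le N\max|\Theta|$, see~\cite[Chapter 4]{DL}.

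\begin{lemma}\label{lem:bernstein}
Let $R\ge1$, let $n\ge1$ be an integer, and let $F$ be holomorphic near the closed unit disc with $|F|\le e^n$ on the disc. If
\[
\int_{-1}^1|F|^2\one_{\{|F|\ge R\}}\,d\theta\le\frac1n,
\]
then $|F'|\le C_Rn$ on $[-\frac14,\frac14]$, where $C_R$ depends only on $R$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the Taylor polynomial of $F$ at $0$ of degree $2n$. By Cauchy's estimates, $|F-\Pi|\le(e/4)^n\le1$ for $|\theta|\le\frac12$, and hence $|F'-\Pi'|\le4$ for $|\theta|\le\frac14$.

The trigonometric polynomial $\Theta(\varphi)=\Pi(\frac12\cos\varphi)\sin\varphi$ has degree at most $3n$. With $Y=\max|\Theta|$ we have $|\Theta'|\le3nY$, so $|\Theta|\ge Y/2$ on an interval of length $1/(3n)$. Writing $\Psi=|F|^2\one_{\{|F|\ge R\}}$, we also have
\[
|\Theta(\varphi)|\le R+1+\Psi(\tfrac12\cos\varphi)|\sin\varphi|,\qquad\int_0^{2\pi}\Psi(\tfrac12\cos\varphi)|\sin\varphi|\,d\varphi\le\frac4n.
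\]
Integrating over that interval gives $Y/(6n)\le(R+1)/(3n)+4/n$, that is, $Y\le2R+26$.

If $|\cos\varphi|\le\frac12$, then $\sin^2\varphi\ge\frac34$. The identity $\Theta'=-\frac12\Pi'\sin^2\varphi+\Pi\cos\varphi$ then shows that $|\Pi'|\le\frac83(3n+1)Y$ on $[-\frac14,\frac14]$.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{thm:3d}
Let $d=3$, let $\bar u$ be stationary, and let Assumptions~\ref{as:main} and~\ref{as:limit} hold.
\begin{itemize}
\item[$(i)$] If $\bar u$ is interior and a local minimizer in $L^\beta$, then
\begin{equation}\label{eq:W}\tag{W}
E_k^0(s)\ge0\qquad\text{for all }s\in\R,\ k=1,\dots,M.
\end{equation}
\item[$(ii)$] Suppose that
\begin{equation}\label{eq:nondeg}
\liminf_{|s|\to\infty}\frac{|H(s)|}{|s|}>0,\qquad(E_k^0)''(0)>0\quad\text{for all }k,
\end{equation}
and that
\begin{equation}\label{eq:rate}
m(t)=o\big(1/\log(1/t)\big)\qquad\text{as }t\downarrow0.
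\end{equation}
Then~\eqref{eq:ssc} and~\eqref{eq:W} imply quadratic growth in $L^2$. Condition~\eqref{eq:rate} can be dropped if $E_k^0(s)>0$ for all $s\ne0$ and all $k$.
\item[$(iii)$] If $\bar u$ is interior and~\eqref{eq:nondeg}, \eqref{eq:rate} hold, then quadratic growth holds in $L^\beta$, or equivalently in $L^2$, if and only if~\eqref{eq:ssc} and~\eqref{eq:W} hold.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ In Lemma~\ref{lem:conc} we now have $\|h_\varepsilon\|_{B^{-1}}^2=O(\varepsilon^3)$. Hence $\int_0^\infty E_k^0(Ph)\,dt\ge0$ for all $h\in C_c^\infty(\R^3)$. Because $|Ph(t)|\le c\min\{t^{-3/8}\|h\|_4,t^{-3/2}\|h\|_1\}$, the operator $P$ is bounded from $L^1\cap L^4$ to $L^2(0,\infty)$. By density and~\eqref{eq:E1}, the inequality extends to $h\in L^1\cap L^4$. Taking $h=s\psi_n$ from Lemma~\ref{lem:step} and letting $n\to\infty$ gives $E_k^0(s)\ge0$.

$(ii)$ We verify the hypotheses of Corollary~\ref{cor:suff}. By~\eqref{eq:nondeg}, $E_k^0(s)\ge cs^2$ both for small and for large $|s|$. If $E_k^0$ has no zero other than $s=0$, this bound holds for all $s$. Then~\eqref{eq:E3} gives $E_k(t,\cdot)\ge0$ for small $t$, which proves the last assertion of $(ii)$.

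In general, \eqref{eq:E2}, \eqref{eq:E3} and~\eqref{eq:W} provide $c_0,\tau_0>0$ and $0<\delta<\frac12$, $R\ge1$ such that, for $t<\tau_0$, we have $\nu_k(t)\ge c_0$ and
\begin{align}
E_k(t,s)&\ge c_0s^2&&\text{if }|s|\le2\delta\text{ or }|s|\ge R,\label{eq:low1}\\
E_k(t,s)&\ge-c\,m(t)&&\text{for all }s\in\R.\label{eq:low2}
\end{align}
Fix $k$ and $\tau\in(0,\tau_0)$, and let $\|h\|_2$ be small. Put $\zeta=O_kh$. By~\eqref{eq:s2} we may assume that $|w^k-\zeta|\le\delta/4$ on $I$. If $|\zeta|\le\delta$ everywhere, then~\eqref{eq:initial} follows from~\eqref{eq:low1}.

Otherwise, since $\zeta$ is continuous and $|\zeta(t)|\le c\,t^{-3/4}\|h\|_2$, there is a largest time $t_*>0$ with $|\zeta(t_*)|=\delta$. It satisfies $t_*\le c\|h\|_2^{4/3}$, so we may assume $2t_*<\min\{\tau,1\}$. For $t_*<t<\tau$ we have $|w^k|\le2\delta$, and the excess is nonnegative. By~\eqref{eq:low2}, its negative part therefore satisfies
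\begin{equation}\label{eq:gain}
\int_0^\tau E_k(t,w^k)_-\,dt\le c\,m(t_*)\,t_*.
\end{equation}

We next bound the positive part from below. Since $A$ is self-adjoint and positive in $L^2(\Omega)$, the formula
\[
\zeta(t)=\int_\Omega G_{t_*/4}(x_k,\xi)\,\big(e^{-(t-t_*/4)A}h\big)(\xi)\,d\xi
\]
extends $\zeta$ holomorphically to $\operatorname{Re}t>t_*/4$, where $|\zeta|\le c\,t_*^{-3/4}\|h\|_2$. Let
\[
F(\theta)=\zeta\big(t_*(1+\theta/2)\big),\qquad n=\lceil\log(1/t_*)\rceil.
\]
For small $\|h\|_2$ we have $|F|\le e^n$ on the closed unit disc, and $|F(0)|=\delta$. There are two cases.

Suppose that $\int_{-1}^1|F|^2\one_{\{|F|\ge2R\}}\,d\theta>1/n$. At the times where $|\zeta|\ge2R$ we have $|w^k|\ge|\zeta|/2\ge R$. By~\eqref{eq:low1}, these times contribute at least $c_0t_*/(8n)$ to the integral of the excess.

In the remaining case, Lemma~\ref{lem:bernstein} gives $|F'|\le C_{2R}n$ on $[-\frac14,\frac14]$. Thus $\delta/2\le|\zeta|\le3\delta/2$ on an interval around $t_*$ of length at least $c\,t_*/n$. On this interval $\delta/4\le|w^k|\le2\delta$, and~\eqref{eq:low1} applies again.

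In both cases,
\begin{equation}\label{eq:cost}
\int_0^\tau E_k(t,w^k)_+\,dt\ge\frac{c\,t_*}{\log(1/t_*)},
\end{equation}
with $c>0$ independent of $h$. As $\|h\|_2\to0$ we have $t_*\to0$, so by~\eqref{eq:rate} the right-hand side of~\eqref{eq:cost} exceeds that of~\eqref{eq:gain}. This proves~\eqref{eq:initial}.

$(iii)$ Combine $(i)$, $(ii)$ and the necessity of~\eqref{eq:ssc}.
\end{proof}

Condition~\eqref{eq:W} says that the tangent to the misfit $\phi_k^0$ at $\bar s_k$ lies below its entire graph. Equality at a second point is not exceptional. It occurs whenever the first observation is fitted exactly, $H(\bar s_k)=z_k^0$, and $H$ takes the value $z_k^0$ more than once. Our last theorem shows that in this situation the rate~\eqref{eq:rate} cannot be weakened.

\subsection{Optimality of the logarithmic rate}

\begin{theorem}\label{thm:log}
Let $d=3$, $A=-\Delta$, $g=0$, $\ell=0$, $M=1$ and $H(s)=\sqrt{1+(s-1)^2}$. Let $\Omega$, $x_1$, $T$, $B$, $\beta$ and $b$ be as in Assumption~\ref{as:main}. There are $z_1\in C(\bar I)$ and $u_b\in L^2(\Omega)$ such that $\bar u=0$ is an interior stationary point that satisfies Assumption~\ref{as:limit}, \eqref{eq:ssc}, \eqref{eq:W}, \eqref{eq:nondeg} and
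\[
m(t)=O\big(1/\log(1/t)\big),
\]
but is not a local minimizer in $L^\beta$.
\end{theorem}

\begin{proof}
We have $\bar y=0$, $H(0)=H(2)=\sqrt2$, $H'(0)=-2^{-1/2}$ and $H''(0)=2^{-3/2}$. For a constant $L>0$ to be chosen, let $\varrho\in C(\bar I)$ satisfy $0\le\varrho\le1$ and $\varrho(t)=L/\log(1/t)$ for small $t>0$. Put $z_1=\sqrt2+\varrho$. Then $\nu_1=\frac12-2^{-3/2}\varrho\ge0$ and $\omega_h=0$, so $f''(0)h^2\ge\|h\|_{B^{-1}}^2$. As in the proof of Theorem~\ref{thm:dichotomy}, we choose $u_b$ so that $f'(0)=0$. By~\eqref{eq:Erho} with $\bar s=0$,
\[
E_1(t,s)=E_1^0(s)-\varrho(t)D(s),\qquad E_1^0(s)=\tfrac12\big(H(s)-\sqrt2\big)^2.
\]
Hence~\eqref{eq:W} and~\eqref{eq:nondeg} hold, and $m(t)=L/\log(1/t)$ for small $t$. Since $H$ is convex and $1$-Lipschitz, we also have
\begin{equation}\label{eq:wells}
E_1^0(s)\le\tfrac12\min\{s^2,(s-2)^2\},\qquad D(s)\ge\max\{0,\sqrt2-2|s-2|\}.
\end{equation}

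With $\psi_n$ and $C_0$ from Lemma~\ref{lem:step}, set
\[
\varepsilon=C_0^{-\beta n},\qquad h_n(x)=2\psi_n\big((x-x_1)/\varepsilon\big),\quad x\in\Omega.
\]
In the rest of the proof, the constants do not depend on $n$ or $L$. Since $\beta>3$,
\[
\|h_n\|_\beta\le2C_0^n\varepsilon^{3/\beta}=2C_0^{-2n},\qquad\|h_n\|_{B^{-1}}^2\le c\,C_0^{2n}\varepsilon^3\le\frac{c\,\varepsilon^2}n.
\]
In particular, $h_n\in\Uad$ for large $n$, and $h_n\to0$ in $L^\beta(\Omega)$.

By the maximum principle, $0\le\Gamma_t(x-x_1)-G_t(x_1,x)\le c$ for all $x\in\R^3$ and $t>0$. Therefore $|w_n^1(t)-2P\psi_n(t/\varepsilon^2)|\le c\,C_0^n\varepsilon^3$, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:closeness}
\big\|w_n^1-2\cdot\one_{(0,\varepsilon^2)}\big\|_{L^2(I)}^2\le\frac{c\,\varepsilon^2}n.
\end{equation}
From~\eqref{eq:wells}, \eqref{eq:closeness} and the Cauchy--Schwarz inequality we obtain, for large $n$,
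\[
\int_0^TE_1^0(w_n^1)\,dt\le\frac{c\,\varepsilon^2}n,\qquad\int_{\varepsilon^2/2}^{\varepsilon^2}D(w_n^1)\,dt\ge\frac{\varepsilon^2}{\sqrt2}-\frac{c\,\varepsilon^2}{\sqrt n}\ge\frac{\varepsilon^2}2.
\]
On $(\varepsilon^2/2,\varepsilon^2)$ we have $\varrho\ge L/\log(2/\varepsilon^2)\ge cL/n$ once $n$ is large, and $\varrho D\ge0$ everywhere. Because $g=0$, the remainder $\mathcal R$ in~\eqref{eq:expansion} vanishes. We conclude that
\[
f(h_n)-f(0)\le(c_1-c_2L)\,\frac{\varepsilon^2}n
\]
for all large $n$, with $c_1,c_2>0$ independent of $L$. Any $L>c_1/c_2$ proves the theorem.
\end{proof}

\end{document}
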